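\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ps}{p^{\star}}

\begin{document}

\title{Supervisory estimation of smooth nonlinear systems under finite-order excitation: convergence rates and the number of observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A supervisory observer estimates the parameters and the state of a nonlinear system from a bank of $N$ state observers. The known guarantees give convergence up to a margin when $N$ is large enough. We study what a given $N$ can achieve for noise-free systems with bounded solutions, $d$ constant parameters in a cube, and robust exponential observers. Suppose that the observers are of class $C^q$ and that the excitation has order $q$, meaning that the output error on each time window dominates the $q$-th power of the parameter error. We construct a dynamic sampling policy, based on polynomial interpolation between observers, under which both estimation errors tend to zero. None of the constants in the assumptions, other than $q$, has to be known. The convergence is exponential if $N\ge\binom{d+q-1}{d}$. Otherwise the errors are $O(t^{-1/\theta})$, for an explicit $\theta=\theta(d,q,N)$. The threshold and the exponent are sharp in the worst case, among deterministic supervisors that respect a minimum time between updates and do not read the input directly. For static sampling and $C^r$ observers, interpolation gives an ultimate error $O(N^{-r/(qd)})$.
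\end{abstract}

\section{Introduction}\label{sec:intro}
It is often much easier to design a state observer for a nonlinear system with known parameters than to design an adaptive observer. The supervisory observer of Chong, Ne\v{s}i\'{c}, Postoyan and Kuhlmann \cite{cnpk} exploits this. It runs one state observer for each of $N$ parameter samples and follows the one with the smallest filtered output error. Under a persistency of excitation (PE) condition, Theorems 1 and 2 of \cite{cnpk} show that any error margin is reached if $N$ is large enough, with static sampling and with a zoom-in procedure respectively. The errors need not tend to zero, and the required $N$ is not quantified. Since the observers are the main cost of the scheme, one would like to know what each additional observer buys.

We answer this question for noise-free systems that satisfy the boundedness, robustness and PE assumptions of \cite{cnpk}, with $d$ parameters in a cube. We add two hypotheses. The observers are of class $C^q$, and the PE lower bound on the norm of the output error is a multiple of the $q$-th power of the parameter error. The case $q=1$ is the regular one. Larger orders occur when some parameter direction is invisible to first order, as happens at coinciding poles. Some finite order always exists for analytic systems in periodic operation. The results are the following.
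\begin{itemize}
\item For every $N\ge1$, a self-tuning dynamic policy drives the parameter and state errors to zero. The convergence is exponential when $N\ge\binom{d+q-1}{d}$, and the errors are $O(t^{-1/\theta})$ otherwise, with $\theta$ given by \eqref{eq:theta} (Theorem~\ref{thm:dyn}).
\item For every $N<\binom{d+q-1}{d}$, no larger exponent than $1/\theta$ can be guaranteed, even on one known linear plant (Theorem~\ref{thm:low}). This concerns all deterministic supervisors with a minimum time between updates for which, as in \cite{cnpk}, the input acts only through the plant and the observers. In that class, $\binom{d+q-1}{d}$ is exactly the number of observers needed to guarantee exponential convergence.
\item With static sampling and $C^r$ observers, the ultimate error is $O(N^{-r/(qd)})$ (Theorem~\ref{thm:stat}, which also covers general PE bounds). A rule that returns one of the samples cannot in general do better than order $N^{-1/d}$.
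\end{itemize}

The scheme of \cite{cnpk} has been extended to sampling by the DIRECT algorithm \cite{direct}, to slowly varying parameters \cite{cuevas}, and to noisy discrete-time systems \cite{meijer}. These works establish convergence up to a margin, and in \cite{direct} the bank grows with the desired accuracy. Search over nonlinearly entering parameters is used in \cite{tyukin} for a structured class of systems. We are not aware of published rates for exact convergence as a function of $N$, or of lower bounds on such rates. Unlike \cite{cuevas,meijer}, we treat neither drift nor noise.

Several ingredients have precedents. Combining the errors of $d+1$ models of a linearly parameterized plant is the idea of second-level adaptation \cite{han}. Interpolation in parameter space is standard in stochastic collocation \cite{bnt} and derivative-free optimization \cite{csv}, and we use the nodes studied in \cite{dyn}. For $N=1$, our count of cells is the one familiar from Lipschitz optimization \cite{munos}. Restarting with more cautious constants after a failed test goes back to switching control \cite{fu}. The lower bound uses a resisting oracle \cite{ny}, the restriction theorem for singularity exponents \cite{dk}, and degeneration to monomials as in \cite{dem}.

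What separates our problem from the optimization of a fixed function is the input. The map from parameters to output errors changes from one time window to the next, so only simultaneous evaluations can be interpolated. This is why $N$ affects the exponent of the rate, and not just a constant factor.

Sections \ref{sec:prelim} and \ref{sec:prob} fix the notation and the assumptions. Sections \ref{sec:stat} and \ref{sec:dyn} treat static and dynamic sampling, and Section \ref{sec:low} gives the lower bound. Applications and conclusions follow in Sections \ref{sec:app} and \ref{sec:conc}. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the infinity norm and the induced matrix norm, and $\|v\|_I=(\int_I v^Tv\,dt)^{1/2}$ for a signal $v$ on an interval $I$. Let $\N=\{0,1,\dots\}$. For $a\in\N^d$, put $|a|_1=\sum_ja_j$ and $\zeta^a=\prod_j\zeta_j^{a_j}$. For an integer $q\ge1$, the number of $a\in\N^d$ with $|a|_1<q$ is
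\[
N_q:=\binom{d+q-1}{d}.
\]
The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

For $w\in[1,q]^d$, let
\[
\A=\A(w):=\{a\in\N^d: a\cdot w<q\}.
\]
A \emph{cell} is a box $Q=v+\prod_j[0,\rho_j]$ with $\rho_j>0$. Its \emph{nodes} are the points $p_a^Q=v+(a_j\rho_j/q)_{j=1}^d\in Q$, $a\in\A$. We also set $Q^+=v+\prod_j[-3\rho_j,3\rho_j]$. The \emph{Lagrange polynomials} $L_a^Q$, $a\in\A$, are the elements of $\operatorname{span}\{(p-v)^b:b\in\A\}$ that equal one at $p_a^Q$ and zero at the other nodes. Their existence and uniqueness are recalled in Lemma~\ref{lem:interp}.

\section{Problem formulation}\label{sec:prob}
The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,\ps,u),\qquad y=h(x,\ps),
\end{equation}
with state $x\in\R^{n_x}$, measured output $y$, known piecewise continuous input $u$, and unknown constant parameter $\ps\in\Theta:=[0,1]^d$. Any box can be rescaled to $\Theta$. The map $f$ is continuous, and solutions are unique and forward complete for every parameter in $\Theta$. We are given a family of observers
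\begin{equation}\label{eq:obs}
\dot{\hat x}=\hat f(\hat x,p,u,y),\qquad \hat y=h(\hat x,p).
\end{equation}
They are said to be \emph{of class $C^r$} if $\hat f$ and $h$ are $C^r$ in all arguments, for $p$ in a neighbourhood of $\Theta$. They are always at least $C^1$.

Fix an initial observer state $z_0$. Let $z(t,p)$ be the solution of \eqref{eq:obs} with constant $p$ and $z(0,p)=z_0$, and let
\[
e(t,p):=h(z(t,p),p)-y(t).
\]

\begin{assum}\label{as:bound}
There is $K$ such that $|x(t)|\le K$ and $|u(t)|\le K$ for all $t\ge0$. \hfill$\Box$
\end{assum}

\begin{assum}\label{as:obs}
There are $a_1,a_2,\lambda_0>0$, a continuous function $\tilde\gamma\ge0$ with $\tilde\gamma(0,\cdot,\cdot)=0$, and $C^1$ functions $V_p$, $p\in\Theta$, such that $a_1|\xi|^2\le V_p(\xi)\le a_2|\xi|^2$ and
\[
\nabla V_p(\xi)\big[\hat f(x+\xi,p,u,h(x,p'))-f(x,p',u)\big]\le-\lambda_0V_p(\xi)+\tilde\gamma(p-p',x,u)
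\]
for all $p,p'\in\Theta$ and all $\xi,x,u$. \hfill$\Box$
\end{assum}

This is Assumption 2 of \cite{cnpk}, imposed for every possible value $p'$ of the unknown parameter. As in \cite[Lemma 1]{cnpk}, the comparison principle gives $\bar k\ge1$, $\bar\lambda>0$ and $\gamma\in\mathcal K_\infty$ such that every solution of \eqref{eq:obs} with constant $p\in\Theta$ satisfies
\begin{equation}\label{eq:iss}
|\hat x(t)-x(t)|\le\bar k\exp(-\bar\lambda(t-s))|\hat x(s)-x(s)|+\gamma(|p-\ps|),\qquad t\ge s\ge0.
\end{equation}

\begin{assum}\label{as:pe}
There are $T_f,\lambda_f>0$, $K_f\ge0$ and $\psi\in\mathcal K_\infty$ such that
\begin{equation}\label{eq:pe}
\|e(\cdot,p)\|_{[t-T_f,t]}\ge\psi(|p-\ps|)-K_f\exp(-\lambda_ft)
\end{equation}
for all $p\in\Theta$ and $t\ge T_f$. \hfill$\Box$
\end{assum}

The PE condition of \cite{cnpk} implies \eqref{eq:pe} with $K_f=0$. Allowing $K_f>0$ makes it possible to check \eqref{eq:pe} in steady state. Nothing is assumed about the excitation of observers that have been reset. We say that the excitation has \emph{order} $q\in\{1,2,\dots\}$ if one can take $\psi(s)=c_fs^q$ with $c_f>0$.

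A constant is called \emph{uniform} if it depends only on $f,\hat f,h,z_0$, the design parameters, and the constants and functions in Assumptions \ref{as:bound}--\ref{as:pe}. It does not otherwise depend on $\ps$, $x(0)$ or $u$.

\section{Supervisory observer with static sampling and interpolation}\label{sec:stat}
\subsection{Description}
Fix integers $r,m\ge1$ and divide $\Theta$ into $m^d$ equal cubes. Give each cube $Q$ the nodes of Section~\ref{sec:prelim}, with $r$ in place of $q$ and $w=(1,\dots,1)$. One observer is started from $z_0$ at each node, so $N=N_rm^d$. Let $\hat x_a^Q$ be its state and $\tilde y_a^Q=\hat y_a^Q-y$ its output error.

The monitoring signals include the cross-correlations within each cell. For a design parameter $\lambda>0$,
\[
\dot\mu_{ab}^Q=-\lambda\mu_{ab}^Q+(\tilde y_a^Q)^T\tilde y_b^Q,\qquad\mu_{ab}^Q(0)=0.
\]
The supervisor selects a cell and a point in it, and interpolates the states there:
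\begin{equation}\label{eq:sel}
(\hat Q,\hat p)\in\operatorname*{arg\,min}_{Q,\ p\in Q}\Big\{\sum_{a,b}L_a^Q(p)L_b^Q(p)\mu_{ab}^Q+(\mu_{00}^Q)^r\Big\},\qquad
\hat x=\sum_aL_a^{\hat Q}(\hat p)\,\hat x_a^{\hat Q}.
\end{equation}
The double sum predicts the monitoring signal of an observer at $p$ that is not being run. Far from $\ps$ this prediction may be poor, since the derivatives of $z(t,\cdot)$ may grow with $t$ there. The last term in the criterion excludes such cells.

\subsection{Convergence guarantees}
\begin{thm}\label{thm:stat}
Suppose that Assumptions \ref{as:bound}--\ref{as:pe} hold and that the observers are of class $C^r$. There are uniform constants $C,c>0$, independent of $m$, such that the estimates \eqref{eq:sel} satisfy, for all $t\ge0$,
\begin{align*}
\psi(|\hat p(t)-\ps|)&\le C\big(N^{-r/d}+\exp(-ct)\big),\\
|\hat x(t)-x(t)|&\le C\big(|\hat p(t)-\ps|+N^{-r/d}+\exp(-ct)\big).
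\end{align*}
\end{thm}

The case $r=1$ is a quantitative form of \cite[Theorem 1]{cnpk}. Under excitation of order $q$, a margin $\nu$ is reached in time $O(\log(1/\nu))$ with $O(\nu^{-qd/r})$ observers. For $C^\infty$ observers, the exponent $qd/r$ can be made arbitrarily small. In contrast, an estimate restricted to the samples needs $N\ge(2\nu)^{-d}$ merely to come within $\nu$ of every point of $\Theta$.

\section{Supervisory observer with dynamic sampling and interpolation}\label{sec:dyn}
We now fix $N\ge1$ and $q\ge1$, and define
\begin{equation}\label{eq:theta}
\theta=\theta(d,q,N):=\min\Big\{\sum_{j=1}^d(w_j-1):\ w\in[1,q]^d,\ \#\A(w)\le N\Big\}.
\end{equation}
The feasible set is compact and contains $(q,\dots,q)$, so the minimum exists. It is zero exactly when $N\ge N_q$.

To see where \eqref{eq:theta} comes from, suppose that $\ps$ is known to within $\Delta$. Halving this uncertainty requires the output errors to within a small multiple of $\Delta^q$. On a cell with sides proportional to $\Delta^{w_j}$, this accuracy is achieved by $\#\A(w)$ observers. For the best $w$, about $\Delta^{-\theta}$ such cells have to be visited.

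\begin{ex}
Directly from \eqref{eq:theta},
\[
\theta(d,q,1)=d(q-1),\quad\theta(1,q,N)=\max\{q/N-1,0\},\quad\theta(d,2,N)=\max\{d+1-N,0\}.
\]
Table \ref{tab} shows the case $d=2$, $q=3$, where a fourth observer does not improve the exponent. \hfill$\Box$
\end{ex}

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
$N$&1&2&3&4&5&6\\
\midrule
$w$&$(3,3)$&$(\frac32,3)$&$(\frac32,\frac32)$&$(\frac32,\frac32)$&$(1,\frac32)$&$(1,1)$\\
Rate&$t^{-1/4}$&$t^{-2/5}$&$t^{-1}$&$t^{-1}$&$t^{-2}$&exponential\\
\bottomrule
\end{tabular}
\caption{Rates for two parameters and excitation of order three.}\label{tab}
\end{table}

\subsection{Description}\label{sec:policy}
Choose a minimizer $w$ in \eqref{eq:theta}. We use $\#\A\le N$ observers, indexed by $a\in\A$, with parameters $p_a$, states $\hat x_a$ and output errors $\tilde y_a$. The estimates are those of observer $a=0$:
\[
\hat p:=p_0,\qquad\hat x:=\hat x_0.
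\]
The policy consists of \emph{runs} numbered $g=g_0,g_0+1,\dots$, where the integer $g_0\ge2$ is arbitrary. In run $g$, the update instants are $g$ time units apart, and the interval between two of them is a \emph{step}. The monitoring signals obey $\dot\mu_{ab}=\tilde y_a^T\tilde y_b$ and are set to zero at each update. A run begins with a coarse search and continues with stages $k=0,1,\dots$

\begin{itemize}
\item \underline{Coarse search.} For each point $p\in\Theta\cap g^{-q-1}\mathbb Z^d$ in turn, run observer $0$ for one step with parameter $p$, starting from $z_0$. Record the increase of $\mu_{00}$ over the second half of the step. Let $\bar p_0$ be a point with the smallest record.

\item \underline{Stage $k$.} Put
\[
\Delta_k=2^{-k}/g,\qquad\Theta(k)=\{p\in\Theta:|p-\bar p_k|\le\Delta_k\}.
\]
Divide the $j$-th edge of $\Theta(k)$ into $\lceil2g\Delta_k^{1-w_j}\rceil$ equal parts. List the resulting $M_k$ cells in serpentine order, so that consecutive cells share a face. During each step, the observers occupy the nodes of one cell. They start at a cell containing $\bar p_k$, move along the list to its first cell, and then sweep the whole list. In the sweep, each cell $Q$ receives the score $\min_{p\in Q}J_Q(p)$, where
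\[
J_Q(p)=\sum_{a,b}L_a^Q(p)L_b^Q(p)\mu_{ab}
\]
is evaluated at the end of its step. Let $\bar p_{k+1}$ be a minimizing point in a cell of least score. The stage ends when the observers have moved back along the list to that cell. It takes at most $3M_k$ steps.

\item \underline{State updates.} Before stage $0$, the observers make one warm-up step from $z_0$ in the starting cell of that stage. Afterwards, whenever a step in $Q$ is followed by a step in $Q'$, in the same stage or the next, the states are reset to
\begin{equation}\label{eq:reset}
\hat x_a^+=\sum_bL_b^Q(p_a^{Q'})\,\hat x_b.
\end{equation}

\item \underline{Test.} At the end of every step of stage $k$, before the reset, check that
\begin{equation}\label{eq:test}
\sup_{\text{step}}|\hat x_0|\le g,\qquad\max_a|\hat x_a-\hat x_0|\le2^{-k},\qquad\mu_{00}\le4^{-k}.
\end{equation}
If one of these fails, abort the run and start run $g+1$.
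\end{itemize}

The reset \eqref{eq:reset} keeps the transient caused by a move proportional to the accuracy currently required. For this reason the step length does not have to grow as the accuracy improves.

\subsection{Convergence guarantees}
\begin{thm}\label{thm:dyn}
Suppose that Assumptions \ref{as:bound}--\ref{as:pe} hold with excitation of order $q$, and that the observers are of class $C^q$. For any $N\ge1$ and $g_0\ge2$, the policy of Section \ref{sec:policy} aborts only finitely many runs, and there are $C,c>0$ such that, for all $t\ge0$,
\begin{equation}\label{eq:rate}
|\hat p(t)-\ps|+|\hat x(t)-x(t)|\le
\begin{cases}
C\exp(-ct),&N\ge N_q,\\
C(1+t)^{-1/\theta},&N<N_q.
\end{cases}
\end{equation}
In general, $C$ and $c$ may depend on the trajectory. There is a uniform $g^\star$ such that, if $g_0\ge g^\star$, no run is aborted and $C,c$ are uniform.
\end{thm}

In \cite[Theorem 2]{cnpk}, the number of observers and the update interval must exceed thresholds that depend on the margin. Under the two added hypotheses, Theorem \ref{thm:dyn} removes the margin and both thresholds. The number $N_q$ depends neither on the state dimension nor on the conditioning of the problem.

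\begin{rem}\label{rem:q}
Suppose that the observers are $C^\infty$ and that the order of excitation is finite but unknown. Take a sequence $(q_g)$ in which every positive integer occurs infinitely often, and perform run $g$ with order $q_g$ and $N_{q_g}$ observers. Part 1 of the proof of Theorem \ref{thm:dyn} shows that some run is never aborted. Part 2 uses only $\psi\in\mathcal K_\infty$, and shows that this run converges exponentially. The number of observers then remains bounded along each trajectory.
\end{rem}

\section{Optimality of the rates}\label{sec:low}
By a \emph{supervisor of $N$ observers} we mean any deterministic causal rule of the following kind. From the past of $y$ and of the $N$ observer states, it produces an estimate $\hat p(t)$ and chooses update instants, which are at least $\tau$ apart for some fixed $\tau>0$. At time zero and at each update, it assigns a parameter in $\Theta$ and an arbitrary state to each observer. Between updates, the observers follow \eqref{eq:obs}.

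Such a supervisor may know $f,\hat f,h$, and its memory and computing power are unrestricted. It does not read $u$. The two policies of \cite{cnpk} and the two policies above are of this kind.

Let $\phi(p)$ be the vector of all monomials in $p$ of degree at most $q$. Consider the plant and observers
\begin{equation}\label{eq:hard}
\dot x=-x+U\phi(\ps),\quad y=x,\quad x(0)=0;\qquad\dot{\hat x}=-\hat x+U\phi(p),\quad\hat y=\hat x,
\end{equation}
where $x\in\R^{2d+1}$ and the input consists of the entries of the matrix $U$. The data are polynomial, and Assumption \ref{as:obs} holds with $V_p(\xi)=\xi^T\xi$.

\begin{thm}\label{thm:low}
Let $1\le N<N_q$. There are $K,c_f>0$, depending only on $d$ and $q$, with the following property. For every supervisor of $N$ observers for \eqref{eq:hard}, there are $\ps\in\Theta$ and a piecewise constant input such that:
\begin{enumerate}
\item Assumption \ref{as:bound} holds with this $K$;
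\item for every $z_0$, Assumption \ref{as:pe} holds with $T_f=2$, $K_f=0$ and $\psi(s)=c_fs^q$;
\item $\limsup_{t\to\infty}t^\beta|\hat p(t)-\ps|=\infty$ for every $\beta>1/\theta(d,q,N)$.
\end{enumerate}
\end{thm}

The bound holds along a single trajectory. Hence the exponent in \eqref{eq:rate} cannot be increased within this class of supervisors, even if $C$ is allowed to depend on the trajectory. In particular, exponential convergence can be guaranteed for all systems covered by Theorem \ref{thm:dyn} if and only if $N\ge N_q$.

\begin{rem}
The same limit applies to state estimation. Append to \eqref{eq:hard} the unmeasured state $\dot x'=-x'+\ps$, $x'(0)=\ps$, and append $\dot{\hat x}'=-\hat x'+p$ to the observers. The proof is unchanged, and any estimate of $x'\equiv\ps$ can play the role of $\hat p$.
\end{rem}

\section{Applications}\label{sec:app}
\subsection{Analytic systems in periodic operation}
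For analytic systems in periodic operation, a finite order is not an extra assumption.

\begin{prop}\label{prop:an}
Suppose that Assumptions \ref{as:bound}--\ref{as:pe} hold, that $\hat f$ and $h$ are real analytic, and that $u$ and $x$ are periodic with a common period. Then the excitation has some finite order.
\end{prop}

By Remark \ref{rem:q}, the qualitative PE condition of \cite{cnpk} therefore yields exact exponential convergence with finitely many observers for these systems.

\subsection{Linear systems with coinciding poles}
Let $d\ge2$ and consider the cascade
\[
\dot x_1=-(1+\ps_1)x_1+u,\qquad\dot x_j=-(1+\ps_j)x_j+x_{j-1}\quad(2\le j\le d),\qquad y=x_d,
\]
with $u=\sum_{k=1}^d\sin kt$ and $\ps=(\alpha,\dots,\alpha)$, $0<\alpha<1$. Take a copy of the model as the observer. Its state matrix is Hurwitz on $\Theta$, so Assumptions \ref{as:bound} and \ref{as:obs} hold.

Let $\chi_p(s)=\prod_j(s+1+p_j)$. Up to an exponentially decaying term, $e(\cdot,p)$ is the periodic response of $(\chi_{\ps}-\chi_p)/(\chi_p\chi_{\ps})$ to $u$. The numerator has degree less than $d$, so it is determined by its values at the $d$ input frequencies. In powers of $s+1+\alpha$, the coefficients of $\chi_p-\chi_{\ps}$ are the elementary symmetric functions $\sigma_1,\dots,\sigma_d$ of $p-\ps$. The norm of the periodic response over one period is thus comparable to $\max_i|\sigma_i|$.

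Since $\sum_j(p_j-\alpha)^2=\sigma_1^2-2\sigma_2$ and $|\sigma_1|\le d$, the excitation has order two. The direction $(1,-1,0,\dots,0)$ shows that it does not have order one. Theorem \ref{thm:dyn} gives exponential convergence with $d+1$ observers, although the parameter sensitivity is singular at $\ps$.

\section{Conclusions}\label{sec:conc}
For smooth observers under excitation of order $q$, interpolation turns the practical convergence of the supervisory observer into exact convergence, at a rate determined by the size of the bank. The polynomial exponents and the threshold $N_q$ are sharp for the supervisors of Section \ref{sec:low}.

The results have clear limits. We count observers, and take the minimization of fixed-degree polynomials by the supervisor as exact. The constants obtained from the proofs grow at least exponentially with $d$. The lower bound is a worst-case statement, and does not cover supervisors that read $u$, randomize, or vary the parameters continuously. Nor does it exclude faster than exponential convergence for $N\ge N_q$. These cases, and the effect of noise, are left open here.

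\appendix
Unless stated otherwise, $C$ and $c$ denote positive uniform constants that may change from line to line. They do not depend on $m$, $g$ or $k$. By \eqref{eq:iss}, there is a uniform $K_z\ge K$ with $|z(t,p)|\le K_z$ on $[0,\infty)\times\Theta$, and
\begin{equation}\label{eq:true}
|z(t,\ps)-x(t)|+|e(t,\ps)|\le C\exp(-ct).
\end{equation}

\subsection{Auxiliary lemmas}
\begin{lem}\label{lem:interp}
The polynomials $L_a^Q$ exist, are unique, and sum to one. There is $\Lambda=\Lambda(d,q)$ with the following properties. First, $\sum_a|L_a^Q|\le\Lambda$ on $Q^+$. Second, let $\rho_j\le\kappa\Delta^{w_j}$ for all $j$, where $\kappa,\Delta\in(0,1]$, and let $p\in Q^+$. If $\varphi$ is $C^q$, with partial derivatives up to order $q$ bounded by $B$ on a convex set containing $Q$ and $p$, then
\[
\Big|\varphi(p)-\sum_aL_a^Q(p)\varphi(p_a^Q)\Big|\le\Lambda B\kappa\Delta^q.
\]
\end{lem}
\begin{proof}
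Use the coordinates $\zeta_j=(p_j-v_j)/\rho_j$. The set $\A$ contains $0$ and is closed under decreasing an entry. Hence the polynomials $\prod_j\prod_{0\le i<b_j}(\zeta_j-i/q)$, $b\in\A$, are a basis of the span of the $\zeta^b$, $b\in\A$. The polynomial with index $b$ is nonzero at node $b$, and vanishes at node $a$ unless $a\ge b$ entrywise. The interpolation matrix is therefore triangular and invertible. Interpolation reproduces the span, so the $L_a^Q$ sum to one. In these coordinates they do not depend on $Q$, and there are finitely many possible sets $\A$. This gives the first bound.

Let $P$ consist of the Taylor terms of $\varphi$ at $v$ with exponents in $\A$. Every $b\notin\A$ satisfies $b\ne0$ and $b\cdot w\ge q$, so $\rho^b\le\kappa\Delta^q$. This includes all $b$ with $|b|_1=q$. By Taylor's theorem, $|\varphi-P|\le C(d,q)B\kappa\Delta^q$ at $p$ and at the nodes. Since $P$ is reproduced, the second bound follows after enlarging $\Lambda$.
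\end{proof}

The next lemma shows that, near $\ps$, the observers contract and are smooth in $p$ uniformly in time.

\begin{lem}\label{lem:reg}
Let Assumptions \ref{as:bound} and \ref{as:obs} hold, with observers of class $C^r$. There is a uniform $r_0>0$ such that the following holds for $p\in\Theta_0:=\{p\in\Theta:|p-\ps|\le r_0\}$.
\begin{enumerate}
\item[(i)] The derivatives of $z(t,p)$ and $e(t,p)$ in $p$, up to order $r$, are bounded by $C$ for all $t\ge0$.
\item[(ii)] Every solution of \eqref{eq:obs} with parameter $p$ and $|\hat x(s)|\le K_z+1$ satisfies
\[
|\hat x(t)-z(t,p)|\le C\exp(-c(t-s))|\hat x(s)-z(s,p)|,\qquad t\ge s.
\]
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:iss}, $x$ is itself a solution of \eqref{eq:obs} with parameter $\ps$. Let $A(t)$ be the Jacobian $\partial\hat f/\partial\hat x$ along it, with transition matrix $\Phi$. Take $p=\ps$ in \eqref{eq:iss}, divide by the size of the initial error, and let that size tend to zero. This gives $|\Phi(t,s)|\le\bar k\exp(-\bar\lambda(t-s))$.

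Now consider a solution as in (ii), with Jacobian $A_1$ and transition matrix $\Phi_1$. By \eqref{eq:iss}, it stays in a fixed compact set, on which $\partial\hat f/\partial\hat x$ is bounded and uniformly continuous. Again by \eqref{eq:iss}, there are uniform $r_0$ and $T_1$ such that $|A_1(t)-A(t)|\le\bar\lambda/(2\bar k)$ for $t\ge s+T_1$. Variation of constants and Gronwall's inequality give, for $t\ge t'\ge s$,
\begin{equation}\label{eq:phi}
|\Phi_1(t,t')|\le\bar k\exp\Big(-\bar\lambda(t-t')+\bar k\int_{t'}^t|A_1-A|\Big)\le C\exp(-\bar\lambda(t-t')/2).
\end{equation}
Integrating along the segment of initial states from $z(s,p)$ to $\hat x(s)$ proves (ii).

For $1\le|b|_1\le r$, the derivative $\partial_p^bz$ starts at zero and solves a linear equation whose matrix is the Jacobian along $z(\cdot,p)$. The forcing term is a polynomial in the lower-order derivatives of $z$, with bounded coefficients. Induction on $|b|_1$ and \eqref{eq:phi} bound $\partial_p^bz$. The chain rule then bounds $\partial_p^be$.
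\end{proof}

To deal with resets and with parameters far from $\ps$, we need one more notion. A piecewise continuous, right-continuous function $\xi$ is \emph{$\delta$-consistent with $p$} on $[s,t]$ if, for every $[t_1,t_2]\subset[s,t]$ of length at most one,
\[
\Big|\xi(t_2)-\xi(t_1)-\int_{t_1}^{t_2}\hat f(\xi,p,u,y)\Big|+\|h(\xi,p)-y\|_{[t_1,t_2]}\le\delta.
\]

\begin{lem}\label{lem:cons}
Let Assumptions \ref{as:bound}--\ref{as:pe} hold. For each $R>0$ there is $C_R$, uniform apart from its dependence on $R$, with the following property. If $|\xi|\le R$, and $\xi$ is $\delta$-consistent with $p\in\Theta$ on $[s,t]$, where $s\ge0$ and $t-s\ge T_f$, then
\[
|\xi(t)-z(t,p)|+\psi(|p-\ps|)\le C_R\big(\exp(-c(t-s))+\delta\big).
\]
\end{lem}
\begin{proof}
The left-hand side is bounded in terms of $R$. We may therefore assume that $\delta$ is below a small constant depending on $R$. Consider a plant and an observer that both have parameter $p$:
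\begin{equation}\label{eq:pair}
\dot{\bar\xi}=f(\bar\xi,p,u),\qquad\dot{\bar z}=\hat f(\bar z,p,u,h(\bar\xi,p)).
\end{equation}
By Assumption \ref{as:obs} with $p'=p$, the difference $\bar z-\bar\xi$ obeys \eqref{eq:iss} without the last term. Taking equal initial states and a constant input shows that $f(\bar\xi,p,u)=\hat f(\bar\xi,p,u,h(\bar\xi,p))$. In particular, \eqref{eq:pair} is Lipschitz on bounded sets, uniformly in $p$.

Choose $T_2$ with $\bar k\exp(-\bar\lambda T_2)=1/2$. On any subinterval of $[s,t]$ of length at most $T_2$, the pair $(\xi,z(\cdot,p))$ satisfies the integral form of \eqref{eq:pair} up to an error $C_R\delta$. Indeed, replacing $y$ by $h(\xi,p)$ in $\hat f$ costs at most $C_R\int|h(\xi,p)-y|$. Compare this pair with the exact solution of \eqref{eq:pair} that has the same initial value. By Gronwall's inequality, they differ by at most $C_R\delta$ until the exact solution leaves the ball of radius $\max\{R,K_z\}+1$. For small $\delta$, it therefore does not leave that ball.

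Thus $D=|\xi-z(\cdot,p)|$ satisfies
\[
D(t_2)\le\bar k\exp(-\bar\lambda(t_2-t_1))D(t_1)+C_R\delta\qquad\text{for }0\le t_2-t_1\le T_2.
\]
Iteration gives $D(t')\le C_R(\exp(-c(t'-s))+\delta)$ on $[s,t]$. Finally, $|e(\cdot,p)|\le|h(\xi,p)-y|+C_RD$. Taking norms on $[t-T_f,t]$ and applying \eqref{eq:pe} bounds $\psi(|p-\ps|)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stat}}
We have $|\hat p-\ps|\le1$ and $|\hat x|\le\Lambda K_z$. So it suffices to treat $m$ and $t$ larger than uniform constants. Put
\[
\|v\|_{\lambda,t}^2=\int_0^t\exp(-\lambda(t-s))v(s)^Tv(s)\,ds,\qquad\epsilon=m^{-r}+\exp(-ct).
\]
The double sum in \eqref{eq:sel} equals $\|\sum_aL_a^Q(p)e(\cdot,p_a^Q)\|_{\lambda,t}^2$. By \eqref{eq:true}, $\|e(\cdot,\ps)\|_{\lambda,t}\le C\exp(-ct)$. By \eqref{eq:pe},
\begin{equation}\label{eq:s1}
\psi(|p-\ps|)\le C\big(\|e(\cdot,p)\|_{\lambda,t}+\exp(-ct)\big),\qquad p\in\Theta.
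\end{equation}
For $p\in Q\subset\Theta_0$, Lemmas \ref{lem:interp} and \ref{lem:reg}(i) give
\begin{equation}\label{eq:s2}
\Big\|e(\cdot,p)-\sum_aL_a^Q(p)e(\cdot,p_a^Q)\Big\|_{\lambda,t}\le Cm^{-r}.
\end{equation}

Let $1/m\le r_0/2$. A cell $Q^\star$ containing $\ps$ lies in $\Theta_0$, and $(\mu_{00}^{Q^\star})^{1/2}\le C(1/m+\exp(-ct))$ by Lemma \ref{lem:reg}(i). With \eqref{eq:s2}, this shows that the criterion is at most $C\epsilon^2$ at $(Q^\star,\ps)$. Hence both of its terms are at most $C\epsilon^2$ at $(\hat Q,\hat p)$.

In particular, $(\mu_{00}^{\hat Q})^{1/2}\le C\epsilon^{1/r}$. For large $m$ and $t$, \eqref{eq:s1} then gives $|p_0^{\hat Q}-\ps|\le r_0/2$, so that $\hat Q\subset\Theta_0$. Now \eqref{eq:s2} yields $\|e(\cdot,\hat p)\|_{\lambda,t}\le C\epsilon$, and \eqref{eq:s1} yields the parameter bound.

For the state, Lemma \ref{lem:interp} gives $|\hat x(t)-z(t,\hat p)|\le Cm^{-r}$. Lemma \ref{lem:reg}(i) and \eqref{eq:true} give $|z(t,\hat p)-x(t)|\le C(|\hat p-\ps|+\exp(-ct))$. Since $m=(N/N_r)^{1/d}$, the proof is complete. \hfill$\Box$

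\subsection{Proof of Theorem \ref{thm:dyn}}
The edges of $\Theta(k)$ have lengths between $\Delta_k$ and $2\Delta_k$. In stage $k$ of any run, the sides and the number of the cells therefore satisfy
\begin{equation}\label{eq:cells}
\frac{\Delta_k^{w_j}}{4g}\le\rho_j\le\frac{\Delta_k^{w_j}}{g},\qquad M_k\le(4g)^d\Delta_k^{-\theta}.
\end{equation}
The cells $Q,Q'$ in \eqref{eq:reset} always intersect; at a change of stage, both contain $\bar p_{k+1}$. By \eqref{eq:cells}, the sides of $Q'$ are at most twice those of $Q$. Hence $Q'\subset Q^+$.

\emph{Part 1: a run with $g\ge g^\star$ is never aborted, whatever its starting time.}
Below, ``$g$ large'' refers to finitely many uniform conditions on $g$, which together define $g^\star$. They include $g\ge2T_f$ and $2/g\le r_0$.

The coarse grid has a point within $g^{-q-1}$ of $\ps$. On the second half of its step, Lemma \ref{lem:reg} and \eqref{eq:true} give $|\tilde y_0|\le C(\exp(-cg)+g^{-q-1})$. So the square root of the smallest record is at most $Cg^{-q-1/2}$. The trajectory that produced this record is uniformly bounded by \eqref{eq:iss}, and it is $Cg^{-q-1/2}$-consistent with $\bar p_0$ on an interval of length $g/2$. Lemma \ref{lem:cons} gives $|\bar p_0-\ps|^q\le Cg^{-q-1/2}$. Thus $\ps\in\Theta(0)$ for $g$ large.

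Put
\[
\delta_k=\Delta_k^q/g=2^{-qk}g^{-q-1},\qquad D(t)=\max_a|\hat x_a(t)-z(t,p_a(t))|.
\]
In stage $k$ we have $t\ge(k+1)g$. For $g$ large, it follows that throughout stage $k$
\begin{equation}\label{eq:small}
|z(t,\ps)-x(t)|+|e(t,\ps)|+K_f\exp(-\lambda_ft)\le\delta_k.
\end{equation}
We prove by induction over the stages and their steps that $\ps\in\Theta(k)$, that $D\le\delta_k$ at the end of every step of stage $k$, and that every test is passed. Note that $\ps\in\Theta(k)$ implies $\Theta(k)\subset\Theta_0$.

At the end of the warm-up, Lemma \ref{lem:reg}(ii) gives $D\le C\exp(-cg)\le\delta_0$ for $g$ large. Consider a step $I=[s,s+g)$ of stage $k$. The preceding step belongs to stage $k'\in\{k-1,k\}$, where the warm-up counts as stage $0$, and $\delta_{k'}\le2^q\delta_k$. Apply Lemma \ref{lem:interp} to $z(s,\cdot)$ on $\Theta_0$, with $\kappa=1/g$ and $\Delta=\Delta_{k'}$. After the reset,
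\[
D(s)\le\Lambda\delta_{k'}+C\delta_{k'}\le C\delta_k.
\]
This is at most one for $g$ large, so Lemma \ref{lem:reg}(ii) applies and gives
\begin{equation}\label{eq:D}
D(t)\le C\exp(-c(t-s))\delta_k,\qquad t\in I.
\end{equation}
The constant is the same at every step. Hence $D\le\delta_k$ at the end of the step for $g$ large.

By \eqref{eq:small}, \eqref{eq:D} and Lemma \ref{lem:reg}(i), we have $|\hat x_a-x|+|\tilde y_a|\le C\Delta_k=C2^{-k}/g$ on $I$. In particular, $\mu_{00}\le C4^{-k}/g$. So \eqref{eq:test} holds for $g$ large.

It remains to locate $\bar p_{k+1}$. If $Q$ is occupied during $I$, then $J_Q(p)=\|\sum_aL_a^Q(p)\tilde y_a\|_I^2$. By \eqref{eq:D} and Lemma \ref{lem:interp} applied to $e(t,\cdot)$,
\begin{equation}\label{eq:J}
\big|J_Q(p)^{1/2}-\|e(\cdot,p)\|_I\big|\le C\sqrt g\,\delta_k,\qquad p\in Q.
\end{equation}
By \eqref{eq:small} and \eqref{eq:J}, a cell containing $\ps$ has score at most $Cg\delta_k^2$. The same then holds for the best cell. Applying \eqref{eq:J}, \eqref{eq:pe} and \eqref{eq:small} on the step in which the best cell was scored, we obtain
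\[
c_f|\bar p_{k+1}-\ps|^q\le C\sqrt g\,\delta_k=C\Delta_k^q/\sqrt g.
\]
For $g$ large, this gives $|\bar p_{k+1}-\ps|\le\Delta_k/2=\Delta_{k+1}$, which closes the induction.

\emph{Part 2: a run that is never aborted converges at the stated rate.}
By Part 1, there is such a run, with $g\le\max\{g_0,g^\star\}$. This $g$ need not be large, so we rely on \eqref{eq:test} and not on the induction above. Constants may now depend on $g$ and on the time $t_0$ at which stage $0$ begins.

Since $|\bar p_{k+1}-\bar p_k|\le\Delta_k$, the centres converge to some $p_\infty\in\Theta$. All nodes of stage $k$ lie within $3\Delta_k$ of $p_\infty$. From the start of stage $k$ onwards, the following hold:
\begin{itemize}
\item $|\hat x_0|\le g$, and $\|\tilde y_0\|_I\le2^{-k}$ on each step $I$;
\item each jump of $\hat x_0$ equals $\sum_bL_b^Q(p_0^{Q'})(\hat x_b-\hat x_0)$, and so has norm at most $\Lambda2^{-k}$;
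\item replacing $p_0$ by $p_\infty$ changes $\hat f$ and $h$ along $\hat x_0$ by at most $C2^{-k}$.
\end{itemize}
An interval of length one meets at most two steps. Hence $\hat x_0$ is $C2^{-k}$-consistent with $p_\infty$ on every interval after the start of stage $k$. In Lemma \ref{lem:cons}, let the length of the interval tend to infinity, and then let $k\to\infty$. This gives $p_\infty=\ps$.

Let $k(t)$ be the stage at time $t\ge t_0$. Then $|\hat p(t)-\ps|\le3\Delta_{k(t)}$. For $t\ge2\max\{t_0,T_f\}$, Lemma \ref{lem:cons} on $[t/2,t]$ and \eqref{eq:true} give
\[
|\hat x(t)-x(t)|\le C\big(\exp(-ct)+2^{-k(t/2)}\big).
\]
Stage $k$ ends by time $t_0+3g\sum_{i\le k}M_i$. By \eqref{eq:cells}, this is at most $C(k+1)$ if $\theta=0$, and at most $C2^{k\theta}$ if $\theta>0$. Accordingly, $2^{-k(t)}$ is at most $C\exp(-ct)$ or $Ct^{-1/\theta}$. On the remaining bounded time interval there are finitely many steps, and the errors are bounded by \eqref{eq:iss}. This proves \eqref{eq:rate}.

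If $g_0\ge g^\star$, then $g=g_0$, and $t_0$ depends only on $g_0$, $d$ and $q$. The errors are uniformly bounded by \eqref{eq:iss} before $t_0$, and by \eqref{eq:test} afterwards. So all constants are uniform. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:low}}
Let $\mathcal P$ be the space of real polynomials in $d$ variables of degree less than $q$, and let $\|P\|$ be the largest absolute value of a coefficient of $P$. For a subspace $W\subset\mathcal P$, define the closed set
\[
E(W,\epsilon)=\{\zeta\in[-\epsilon,\epsilon]^d:\ |P(\zeta)|\le\epsilon^q\|P\|\text{ for all }P\in W\}.
\]
When the polynomials in $W$ vanish at the current samples, we shall see that any parameter in the cube outside this set can be hidden from the supervisor. We first bound its volume.

\begin{lem}\label{lem:vol}
Let $1\le N<N_q$ and $0<\eta<\theta$. There is $C_\eta$ such that $\operatorname{vol}E(W,\epsilon)\le C_\eta\epsilon^{d+\theta-\eta}$ for every $W$ of codimension $N$ and every $\epsilon\in(0,1]$.
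\end{lem}

We use two known facts about a nonzero polynomial map $G$.
\begin{itemize}
\item[(F1)] If $G$ is defined on $\mathbb C^n\times\mathbb C^{n'}$ and $|G(0,\cdot)|^{-2s}$ is integrable near $0$, then $|G|^{-2s'}$ is integrable near $(0,0)$ for all $0<s'<s$. This is \cite[Proposition 2.2]{dk} applied to $\log|G|$.
\item[(F2)] If $G$ has real coefficients and $|G|^{-2s}$ is integrable near $0\in\mathbb C^n$, then $|G|^{-s}$ is integrable near $0\in\R^n$.
\end{itemize}
Fact (F2) is the usual comparison of real and complex log canonical thresholds (see \cite{saito}), and we recall the reason. Take a log resolution $\pi$, defined over $\R$, of the ideal generated by the components of $G$ \cite{hironaka}. Around each real point of $\pi^{-1}(0)$ there are real analytic coordinates $v$ in which $|G\circ\pi|$ and $|\det\pi'|$ are comparable to monomials $|v^\kappa|$ and $|v^\nu|$, for complex as well as real $v$. In these coordinates, both integrability conditions read $s\kappa_j<\nu_j+1$ for all $j$. Since $\pi$ is proper, finitely many such charts cover the real preimage of a small neighbourhood of $0$.

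\begin{proof}[Proof of Lemma \ref{lem:vol}]
Constants in this proof may depend on $d,q,N$ and $\eta$.

\emph{Step 1: monomials.} Let $\mathcal B$ be obtained from $\{a\in\N^d:|a|_1<q\}$ by deleting $N$ elements. Let $\sigma=(\sigma_{ab})$, with $a\in\mathcal B$ and $|b|_1<q$, be a vector of $n$ coefficients. Define $G(\sigma,\zeta)$ to be the map with components
\[
\zeta^a+\sum_b\sigma_{ab}\zeta^b\quad(a\in\mathcal B),\qquad\zeta_1^q,\dots,\zeta_d^q.
\]
Put $s_0=(d+\theta)/q$. We claim that $|G(0,\cdot)|^{-2s}$ is integrable near $0\in\mathbb C^d$ for $0<s<s_0$. This is clear if $0\in\mathcal B$. Otherwise, take $\zeta$ with $0<|\zeta_j|<1$ for all $j$, and set
\[
\Gamma=|G(0,\zeta)|\in(0,1),\qquad w_j=\min\{q,\ q\log|\zeta_j|/\log\Gamma\}.
\]
From $|\zeta_j|^q\le\Gamma$ we get $w_j\ge1$. For $a\in\mathcal B$, we have $a\cdot w\ge q$: either $w_j=q$ for some $j$ with $a_j\ge1$, or this follows from $|\zeta^a|\le\Gamma$. So $\A(w)$ consists of deleted elements, and $w$ is feasible in \eqref{eq:theta}. Therefore
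\[
\prod_j|\zeta_j|\le\Gamma^{\sum_jw_j/q}\le\Gamma^{s_0}.
\]
Hence $\Gamma^{-2s}\le\prod_j|\zeta_j|^{-2s/s_0}$, which is integrable.

\emph{Step 2: small real perturbations.} Choose $s<s_0$ and an integer $M$ with $q(s-n/M)\ge d+\theta-\eta$. Let $G_M(\sigma,\zeta^{(1)},\dots,\zeta^{(M)})$ stack the vectors $G(\sigma,\zeta^{(i)})$. Since $|G_M|^M\ge\prod_i|G(\sigma,\zeta^{(i)})|$, Step 1 shows that $|G_M(0,\cdot)|^{-2s'M}$ is integrable near zero for every $s'\in(0,s_0)$. By (F1) and (F2), $|G_M|^{-sM}$ is integrable on a real cube centred at zero, of half-width $2\varrho$ for some $\varrho\in(0,1]$.

Let $|\sigma|\le\varrho$ and $0<\delta\le\varrho^q$, and put $Z=\{\zeta\in\R^d:|G(\sigma,\zeta)|\le\delta\}$. Then $Z\subset[-\varrho,\varrho]^d$. On $\{\sigma':|\sigma'-\sigma|\le\delta\}\times Z^M$, we have $|G_M|\le(1+N_q)\delta$. Integrating over this set gives $\delta^{n-sM}(\operatorname{vol}Z)^M\le C$, and so
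\begin{equation}\label{eq:Z}
\operatorname{vol}Z\le C\delta^{(d+\theta-\eta)/q}.
\end{equation}
There are finitely many sets $\mathcal B$, so one pair $\varrho,C$ serves for all of them.

\emph{Step 3: arbitrary subspaces.} Fix $W_0$ of codimension $N$. With $\omega=(1,q,\dots,q^{d-1})$, the weights $a\cdot\omega$ for $|a|_1<q$ are distinct. Gaussian elimination gives a set $\mathcal B$ as in Step 1 and a basis $(P_a)_{a\in\mathcal B}$ of $W_0$ such that $P_a$ equals $\zeta^a$ plus terms of larger weight.

Let $S=\operatorname{diag}(\kappa^{\omega_j})$. As $\kappa\to0$, the polynomials $\kappa^{-a\cdot\omega}P_a(S\zeta)$ tend to $\zeta^a$. Fix $\kappa>0$ for which all the differences have norm less than $\varrho$. Every $W$ in a neighbourhood of $W_0$ has a basis with the same property and with norms at most $2\max_a\|P_a\|$. For each such $W$, there is therefore $\sigma$ with $|\sigma|\le\varrho$ and
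\[
S^{-1}E(W,\epsilon)\subset\{\zeta:|G(\sigma,\zeta)|\le C'\epsilon^q\},
\]
where $C'$ is the same throughout the neighbourhood. Now \eqref{eq:Z} gives the required bound there for small $\epsilon$. For the other $\epsilon$, it follows from $\operatorname{vol}E(W,\epsilon)\le2^d$. The Grassmannian of subspaces of codimension $N$ is compact, so finitely many such neighbourhoods cover it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We first run the supervisor in a fictitious experiment, and then find a parameter and an input that reproduce it.

\emph{The fictitious experiment.} Set $y\equiv0$ and $T_0=0$, and let $O_1$ be the interior of $\Theta$. Suppose that the experiment is defined on $[0,T_{j-1})$ and that $O_j\subset\Theta$ is open and nonempty. Pick $\bar p_j\in O_j$ and put $\eta_j=\theta/(4j)$. Choose $\epsilon_j\in(0,1)$ so small that the cube $H_j=\bar p_j+[-\epsilon_j,\epsilon_j]^d$ lies in $O_j$, and that $T_j:=\epsilon_j^{-(\theta-2\eta_j)}$ satisfies
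\begin{equation}\label{eq:eps}
T_j\ge T_{j-1}+2,\qquad(T_j/\tau+2)\,C_{\eta_j}\epsilon_j^{\theta-\eta_j}<1.
\end{equation}
Writing $\zeta=p-\bar p_j$, define
\[
F_j(p)=\big(\epsilon_j^q,\ \epsilon_j^{q-1}\zeta_1,\dots,\epsilon_j^{q-1}\zeta_d,\ \zeta_1^q,\dots,\zeta_d^q\big)\in\R^{2d+1}.
\]
On the epoch $[T_{j-1},T_j)$, let the observers follow $\dot{\hat x}_i=-\hat x_i+F_j(p_i)$, with updates chosen by the supervisor. This determines all its decisions and estimates during the epoch.

The epoch splits into at most $T_j/\tau+2$ intervals $I$ on which $p_1,\dots,p_N$ are constant. For each $I$, choose a subspace $W_I\subset\mathcal P$ of codimension $N$ whose elements vanish at all the points $p_i-\bar p_j$. Let $O_{j+1}$ be the interior of $H_j$ with the following closed sets removed:
\[
\bar p_j+E(W_I,\epsilon_j)\ \text{ for all }I,\qquad\{p:|p-\hat p(T_j-1)|\le\epsilon_j/2\}.
\]
By Lemma \ref{lem:vol} and \eqref{eq:eps}, their total volume is less than $2\epsilon_j^d\le\operatorname{vol}H_j$. So $O_{j+1}$ is open and nonempty, and the construction continues.

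Let $\ps$ be a point common to the nested cubes $H_j$. It belongs to every $O_{j+1}$, so
\[
|\hat p(T_j-1)-\ps|>\tfrac12T_j^{-1/(\theta-2\eta_j)}.
\]
Since $T_j\to\infty$ and $\eta_j\to0$, item 3 holds in the fictitious experiment.

\emph{The input.} Let $I$ be an interval of epoch $j$. As $\ps\in O_{j+1}$, there is $P_I\in W_I$ with $\|P_I\|=1$ and $|P_I(\ps-\bar p_j)|>\epsilon_j^q$. On $I$, define $U$ by the polynomial identity
\[
U\phi(p)=F_j(p)-F_j(\ps)\,\frac{P_I(p-\bar p_j)}{P_I(\ps-\bar p_j)}.
\]
Since $|F_j(\ps)|=\epsilon_j^q$ and $\bar p_j\in\Theta$, the entries of $U$ are bounded in terms of $d$ and $q$. Moreover, $U\phi(\ps)=0$, so $x\equiv y\equiv0$, and item 1 holds. Finally, $U\phi(p_i)=F_j(p_i)$ for each observer. By induction over the intervals $I$, the supervisor receives the same signals from \eqref{eq:hard} as in the fictitious experiment, and makes the same decisions. This proves item 3.

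\emph{Excitation.} Fix $p\in\Theta$ and put $s=|p-\ps|$. Here $e(\cdot,p)=z(\cdot,p)$. Every window of length two contains an interval $I'$ of length one inside a single epoch $j$. Consider the linear map
\[
\Pi v=v-v_1\epsilon_j^{-q}F_j(\ps).
\]
It has norm at most two, sends $F_j(\ps)$ to zero, and sends $F_j(p)$ to $Y:=F_j(p)-F_j(\ps)$. Thus $\Pi\dot z=-\Pi z+Y$ throughout the epoch, and $\Pi z=Y+\exp(-t)Y'$ for some constant vector $Y'$. The functions $1$ and $\exp(-t)$ are linearly independent in $L^2(0,1)$. Hence $\|\Pi z\|_{I'}\ge c|Y|$ for an absolute constant $c$, whatever $Y'$ is.

If $s\le4\epsilon_j$, the linear components of $F_j$ give $|Y|\ge\epsilon_j^{q-1}s\ge(s/4)^q$. If $s>4\epsilon_j$, take a coordinate in which $p$ and $\ps$ differ by $s$. In that coordinate, $p$ is at least $3s/4$ from $\bar p_j$, and $\ps$ is at most $s/4$ from it. So $|Y|\ge(3s/4)^q-(s/4)^q\ge(s/4)^q$. In both cases $\|z(\cdot,p)\|_{I'}\ge c_fs^q$, with $c_f$ depending only on $d$ and $q$. This proves item 2.
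\end{proof}

\subsection{Proof of Proposition \ref{prop:an}}
Constants here may depend on the trajectory. Let $T$ be the period. The time-$T$ map of \eqref{eq:obs} is analytic in the initial state and the parameter near $(x(0),\ps)$, and it fixes $x(0)$ when $p=\ps$. Its derivative in the state is $\Phi(T,0)$, whose powers tend to zero by the proof of Lemma \ref{lem:reg}. The implicit function theorem gives $T$-periodic solutions $z_\infty(t,p)$, analytic in $p$ near $\ps$, with $z_\infty(\cdot,\ps)=x$.

Put $e_\infty(t,p)=h(z_\infty(t,p),p)-y(t)$ and $\Omega(p)=\|e_\infty(\cdot,p)\|_{[0,T]}^2$. For small $r_1>0$, the function $\Omega$ is analytic near the box $\Theta_1=\{p\in\Theta:|p-\ps|\le r_1\}$. Lemma \ref{lem:reg}(ii) gives $|e-e_\infty|\le C\exp(-ct)$ on $\Theta_1$. Letting $t\to\infty$ in \eqref{eq:pe} shows that $\ps$ is the only zero of $\Omega$ in $\Theta_1$.

The \L{}ojasiewicz inequality \cite[Theorem 6.4]{bm} states the following. If $G_1,G_2$ are continuous subanalytic functions on a compact subanalytic set, and every zero of $G_1$ is a zero of $G_2$, then $|G_1|\ge c|G_2|^\ell$ for some $c,\ell>0$. Hence $\Omega(p)^{1/2}\ge c|p-\ps|^q$ on $\Theta_1$ for some integer $q$. This gives \eqref{eq:pe} with order $q$ for $p\in\Theta_1$, on windows of length $\max\{T,T_f\}$. For the other $p\in\Theta$, we have $\psi(|p-\ps|)\ge\psi(r_1)\ge\psi(r_1)|p-\ps|^q$, and the original inequality \eqref{eq:pe} suffices. \hfill$\Box$

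\end{document}
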